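# Strong Connectivity of Basis Pursuit Graphs: A Sharp Threshold for Random-Walk Outlier Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

When every data point is written as a sparse combination of the others, the supports form a directed graph. You, Robinson and Vidal (2017) detect outliers by a random walk on this graph. Their guarantee assumes that each inlier subspace is strongly connected and that no set of outliers traps the walk. We study these assumptions for Basis Pursuit representations of random data. For $N$ uniform points on the unit sphere of $\mathbb R^d$, we prove that the graph is strongly connected with probability $\exp(-Ne^{-d})+o(1)$, uniformly over $3\le d<N$. At the threshold, the only obstruction is a Poisson number of points that no representation uses. We also show that exponentially many random outliers do not trap the walk. For subspace-preserving representations, this gives the exact limiting success probability of the detector.

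## 1 Introduction

Data lying in a union of subspaces can be analyzed by letting the data serve as their own dictionary. Sparse subspace clustering [Elhamifar and Vidal, 2013] represents each point by the others using Basis Pursuit (BP) and links it to the points it uses. The conditions under which links stay inside subspaces are well understood for points drawn uniformly from each subspace [Soltanolkotabi and Candès, 2012].

Less is known about the graph within a subspace. Nasihatkon and Hartley [2011] proved that the undirected graph is connected in dimensions two and three, and gave counterexamples in higher dimension. Wang, Wang and Singh [2016] avoid the difficulty by merging components afterwards. Heckel and Bölcskei [2015] obtain connectivity by using nearest neighbors in place of BP.

For outlier detection, the directions of the links matter. You, Robinson and Vidal [2017] run a random walk along the links and flag the points that it eventually abandons. Their correctness theorem assumes that the inliers of each subspace are *strongly* connected (their Assumption 4.1), and that every set of outliers has a link leaving it (their Assumption 4.2). To our knowledge, it has remained open when these assumptions hold for random data. Undirected connectivity does not answer the question, since a single unused inlier is already misclassified.

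We answer it for noiseless BP representations. The contributions are:

- a sharp threshold for strong connectivity at $N=e^d$, with the limit law in the critical window and no restriction on the growth of $d$;
- a description of the graph at the threshold;
- a proof that up to about $e^{2n}$ random outliers in $\mathbb R^n$ do not trap the walk;
- the limiting success probability of the detector and the law of its false alarms.

Section 2 states the results, Section 3 discusses them and their methods, and Section 4 concludes. All proofs are in Appendix A.

## 2 Theory

### 2.1 Background and Notation

Given unit vectors $x_1,\dots,x_N$, the representation $c_i$ of $x_i$ solves

$$\min_c\|c\|_1\quad\text{subject to}\quad x_i=\sum_{j\ne i}c_jx_j. \tag{BP}$$

The *representation graph* has an edge $i\to j$ when $c_{ij}\neq0$. We write $G_{N,d}$ for this graph when the points are independent and uniform on the unit sphere of $\mathbb R^d$, with $N>d$. Almost surely all solutions are unique and all out-degrees equal $d$.

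A *source* is a vertex with no incoming edge. A nonempty vertex set is *closed* if no edge leaves it. A graph is strongly connected exactly when it has no proper closed set. "With high probability" (w.h.p.) means with probability tending to one.

The *random-walk detector* starts from the uniform distribution and moves from $i$ to $j$ with probability $|c_{ij}|/\|c_i\|_1$. It flags the points whose time-averaged probability tends to zero, which are the transient states. This is the infinite-time, zero-threshold procedure analyzed by You, Robinson and Vidal. They use an elastic-net objective, of which (BP) is the noiseless, pure $\ell_1$ case.

### 2.2 Theoretical Results

**Theorem 1.** *Let $N\to\infty$ and let $d=d(N)$ satisfy $3\le d<N$. Put $\lambda=Ne^{-d}$, and let $Z$ be the number of sources of $G_{N,d}$. Then*

$$\Pr(G_{N,d}\text{ is strongly connected})=e^{-\lambda}+o(1).$$

*More precisely:*

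1. *If $\lambda$ is bounded, then w.h.p. the non-sources form one strongly connected component, and the total variation distance between $Z$ and $\mathrm{Poisson}(\lambda)$ tends to zero.*
2. *If $\lambda\to\infty$ and $d\to\infty$, then $Z/\lambda\to1$ in probability. If $d$ is fixed, then $Z\ge c(d)N$ w.h.p., where $c(d)>0$.*
3. *If $N\le e^{2d}$, then w.h.p. all but $o(N)$ vertices are reachable from every vertex.*

Thus, if $d-\log N\to t$, the probability of strong connectivity tends to $e^{-e^{-t}}$. The condition $d\ge3$ is necessary, because $G_{N,2}$ is a cycle with edges in both directions. For $d=3$, the undirected graph is almost surely connected, while the directed graph has linearly many sources.

Representations are *subspace preserving* if each inlier uses only inliers of its own subspace.

**Theorem 2.** *Fix $K\ge1$. For $\ell=1,\dots,K$, draw $N_\ell>d_\ell\ge3$ inliers uniformly from the unit sphere of a $d_\ell$-dimensional subspace of $\mathbb R^n$. Draw $N_0$ outliers uniformly from the unit sphere of $\mathbb R^n$. All points are independent. Let $n$ and all $N_\ell$ tend to infinity, and put $\mu=\sum_{\ell=1}^KN_\ell e^{-d_\ell}$. Assume that*

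a) *$n<N_0\le e^{2n}-1$;*

b) *the representations are subspace preserving w.h.p.*

*Then:*

1. *W.h.p. every outlier is flagged.*
2. *The detector is exactly correct with probability $e^{-\mu}+o(1)$.*
3. *If $\mu$ is bounded, the number of flagged inliers is within total variation distance $o(1)$ of $\mathrm{Poisson}(\mu)$.*

Condition b) is the one addressed by the existing literature. For example, it holds for independent, uniformly random subspaces if, for every $\ell\geq 1$,

$$N_\ell\ge d_\ell^2,\qquad n\min\{1,(\log N_\ell)/d_\ell\}\ge C\log(N_0+\dots+N_K), \tag{1}$$

where $C$ is an absolute constant (see A.8). Near the threshold, (1) allows $e^{cn}$ outliers.

## 3 Discussion

Additional inliers make subspace preservation easier. Theorem 2 shows that they eventually destroy exact detection: past $e^d$ inliers in a $d$-dimensional subspace, some of them are flagged.

The double-exponential law has the form familiar from digraphs with independent edges [Palásti, 1966]. Geometric dependence can move such thresholds, as it does for planar nearest-neighbor digraphs [Balister et al., 2005]. Here the dependence is substantial, since at $N=e^d$ typical linked points have correlation near $\sqrt{1-e^{-2}}\approx0.93$. Nevertheless, the threshold is the same as if each point chose $d$ others uniformly at random.

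The proof uses several earlier ideas.

1. A solution on a subdictionary is globally optimal when the remaining atoms satisfy its dual constraints [Fuchs, 2004; Tropp, 2006]. This attaches an empty spherical cap to each point.
2. The law of the size of this cap follows from a sampling identity, as in Gärtner and Welzl [2001] and Zuyev [1999].
3. We compare the number of reachable points with the volume of their caps by changing the sampling intensity, in the manner of Aizenman, Kesten and Newman [1987].
4. Small closed sets are excluded by a union bound of sample-compression type [Littlestone and Warmuth, 1986].

## 4 Conclusions

The representation graph of uniform data is strongly connected w.h.p. if and only if $Ne^{-d}\to0$, for $d\ge3$. Under the assumptions of Theorem 2, the same condition in each subspace characterizes exact outlier detection.

The results are asymptotic and concern noiseless BP. We do not treat noise, a fixed elastic-net penalty, or the number of walk steps needed in practice.

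## A Proofs of the Theorems

In A.2 we express the graph through empty caps. Sections A.3 and A.4 show that a typical cap is nearly centered at its point. We count sources in A.5 and exclude all other obstructions in A.6. Section A.7 treats polynomial sample sizes and fixed dimension, and A.8 assembles the theorems.

### A.1 Notation

Let $\sigma$ be the uniform probability measure on the sphere. We identify $x$ with $-x$ and use the distance $\arccos|\langle x,y\rangle|$. Sets are symmetric unless stated otherwise.

The open ball $B(x,r)$ has measure $V(r)$. We write $B_k(x)$ for the ball of measure $k/N$, $r_k$ for its radius, and $P_kf(x)$ for the average of $f$ over $B_k(x)$. Inner products of functions are in $L^2(\sigma)$. The positive constants $c,C$ may change from line to line.

By passing to subsequences, it suffices to treat four regimes:

- **(F)** $d$ is fixed.
- **(L)** $d\to\infty$ and $\log N/\log d\to1$.
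- **(P)** $d\to\infty$ and $\log N/\log d\to\beta\in(1,\infty)$. Constants may depend on $\beta$.
- **(S)** $d\to\infty$ and $\log N/\log d\to\infty$.

The symbol $\delta$ denotes a deterministic quantity of size $d^{-\omega(1)}$, which may also change from line to line. Multiplying it by a fixed power of $d$, or raising it to a fixed positive power, gives another such quantity. By Markov's inequality, a nonnegative variable of mean at most $\delta$ is at most another $\delta$ w.h.p. In regime (S), $1/N\le\delta$.

### A.2 Empty caps and reachable sets

Consider a point $y$ and a finite dictionary $X$ of other points. We assume general position, which holds almost surely: any $d$ of these points are linearly independent, and no vector $\nu$ has $|\langle\nu,x\rangle|=1$ at $d+1$ of them.

Suppose $|X|\ge d$. The dual of BP maximizes $\langle\nu,y\rangle$ subject to $|\langle\nu,x\rangle|\le1$ on $X$. By complementary slackness, the BP solution $c$ is unique and has a support $S_X(y)$ of size $d$. The support and signs determine the dual solution $\nu$. Define the *cap* of $y$ by

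$$C_X(y)=\{x:|\langle\nu,x\rangle|>1\}.$$

This is a ball with center $\nu/\|\nu\|$, and the cosine of its radius is $1/\|\nu\|$. If all of $X$ is at distance at least $\theta$ from $y$, then $1=\sum_jc_j\langle x_j,y\rangle$ gives

$$\langle\nu,y\rangle=\|c\|_1\ge1/\cos\theta. \tag{2}$$

In particular, the cap contains $y$. If $|X|<d$, we set $S_X(y)=X$ and take the whole sphere as the cap.

**Lemma 3.** *For $X'\subseteq X$, we have $S_X(y)\subseteq X'$ if and only if $X\setminus X'$ avoids $C_{X'}(y)$. In that case both dictionaries give the same support and cap.*

*Proof.* If $X\setminus X'$ avoids the cap, the dual solution for $X'$ is feasible for $X$ and certifies the same primal solution. Conversely, a solution for $X$ supported in $X'$ is optimal for $X'$ and determines the same $\nu$. If $|X'|<d$, both conditions say that $X'=X$. ∎

**Lemma 4.** *For a dictionary of $m\ge d$ independent uniform points, $\sigma(C_X(y))$ has the law $\mathrm{Beta}(d,m-d+1)$.*

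*Proof.* Let $s$ be the measure of the cap defined by the first $d$ points. Lemma 3 and exchangeability give $\mathbb E(1-s)^j=\binom{d+j}{d}^{-1}$ for all $j\ge0$. These moments identify the density $d\,s^{d-1}$. With $m$ points, the density is therefore $\binom md d\,s^{d-1}(1-s)^{m-d}$. ∎

Thus the cap's measure has mean $d/(m+1)$ and second moment $O(d^2/m^2)$. It is at most $s$ with probability $\Pr(\mathrm{Bin}(m,s)\ge d)$.

Let $C_i$ be the cap of $x_i$ with respect to the other sample points. For a vertex called the *root*, let $A$ be the set reachable from it, including the root itself. Write

$$a=|A|,\qquad U=\bigcup_{i\in A}C_i,\qquad Q=U^c,\qquad u=\sigma(U),\qquad q=1-u.$$

Since $A$ is closed, $a>d$.

**Lemma 5.** *For a fixed root:*

1. *Given $A$ and its points, the other points are independent and uniform on $Q$.*
2. *$\mathbb E[(N-a)/q]\le N$, with $0/0=0$.*
3. *Condition on $N-m$ of the points, including the root. Let $Y$ consist of the reachable points among the other $m$. For a set $F$ depending only on the conditioned points, and for $\theta\in\mathbb R$,*
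$$\Pr\big(\theta|Y\cap F|-m(e^\theta-1)\sigma(U\cap F)\ge3\log N\big)\le eN^{-5/2}.$$

*Proof.* By Lemma 3, a given set $A$ is the reachable set exactly when two conditions hold. All of $A$ is reachable in the graph built on $A$ alone, and all other points avoid the caps of that graph. This proves 1.

Let $I_a$ indicate the first condition for $a$ independent uniform points, and let $q_a$ be the measure left uncovered by their caps. The expectation in 2 is at most

$$\sum_{a<N}\binom{N-1}{a-1}(N-a)\,\mathbb E[I_aq_a^{N-a-1}]
=(N-1)\sum_{a<N}\binom{N-2}{a-1}\mathbb E[I_aq_a^{N-1-a}].$$

The last sum is the total probability for $N-1$ points, so it equals one.

For 3, replace the $m$ points by a Poisson process of intensity $mg\,d\sigma$. The reachable points of this process equal $Y$ exactly when all of $Y$ is reachable after the rest of the process is deleted, and the rest avoids the resulting union of caps $U(Y)$. By the Mecke formula, on sets satisfying the first condition, $Y$ has density

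$$\frac{m^{|Y|}}{|Y|!}\prod_{y\in Y}g(y)\,\exp\Big(-m\int_{U(Y)}g\,d\sigma\Big).$$

The likelihood ratio of $g=e^{\theta1_F}$ to $g=1$ is the exponential of the expression in 3, and it has mean one. Apply Markov's inequality. Then condition on the process having $m$ points, an event of probability at least $1/(e\sqrt N)$. ∎

Take $m=N-1$, let $F$ be the sphere, and use $\theta=-1$ and $\theta=\pm\sqrt{\log N/N}$. W.h.p., simultaneously for all roots,

$$Nu\le2a+5\log N,\qquad|a-Nu|\le5\sqrt{N\log N}. \tag{3}$$

### A.3 Balls and averaging operators

For a normalizing constant $c_d\ge2/\pi$,

$$V(r)=c_d\sin^{d-1}r\int_0^1\frac{v^{d-2}\,dv}{\sqrt{1-v^2\sin^2r}}.$$

The integral increases with $r$, and its product with $\cos r$ decreases. Hence $V(r)\ge\sin^{d-1}r/(2d)$, and

$$(d-1)\cot r\le(\log V)'(r)\le(d-1)\cot r+\tan r,\qquad
\frac{V(r')}{V(r)}\le\Big(\frac{\sin r'}{\sin r}\Big)^{d-1}\quad(r'\le r). \tag{4}$$

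If $\cos r\le1/2$, integrating the density of one coordinate over $[\cos r,\cos r+1/(4\sqrt d)]$ gives $V(r)\ge ce^{-2d\cos^2r}$. So, whenever $V(r)$ is below a small absolute constant,

$$d\cos^2r\ge c\min\{d,\log(1/V(r))\}. \tag{5}$$

In regime (S), this gives $d\cos^2r_k/\log d\to\infty$ for every $k\le d^{O(1)}$.

**Lemma 6.** *Let $r<r'$, $\Lambda=V(r')/V(r)$ and $h=\tan r/\sqrt d$. Suppose that $(d-1)\cos^2r'\ge1$ and $\log\Lambda\le H(d-1)\cos^2r'$. With constants depending only on $H$:*

1. *$\tan r'\le e^H\tan r$, and $ch^2\log\Lambda\le1-\cos r'/\cos r\le Ch^2\log\Lambda$.*
2. *If $z,z'$ are at distance at most $sh$ and $s^2\le c\log\Lambda$, then*
$$\sigma\big(B(z,r)\setminus B(z',r')\big)\le2e^{-c(\log\Lambda)^2/s^2}V(r).$$

*Proof.* By (4), the derivative of $\log V$ with respect to $\log\tan$ is at least $(d-1)\cos^2r'$ on $[r,r']$. This gives the first bound. Its derivative with respect to $-\log\cos$ lies between $(d-1)\cot^2$ and $(d-1)\cot^2+1$, so it has order $h^{-2}$. Hence $\log(\cos r/\cos r')$ has order $h^2\log\Lambda$. It is also at most $\log(\tan r'/\tan r)\le H$, which proves 1.

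Let $\phi$ be the distance between the centers. With suitable signs, a uniform $x\in B(z,r)$ satisfies

$$\langle x,z'\rangle\ge\cos r\cos\phi-\sin r\sin\phi\,|\xi|,$$

where $\xi$ is a coordinate of a uniform point on $S^{d-2}$. If $x\notin B(z',r')$, then

$$\sqrt d\,sh^2|\xi|\ge\cos\phi-\cos r'/\cos r\ge ch^2\log\Lambda-s^2h^2/2.$$

Now use $\Pr(|\xi|\ge t)\le2e^{-(d-1)t^2/2}$. ∎

**Lemma 7.** *In regime (S), let $r=r_{d^2}$ and fix $\eta\in(0,1)$. If $z,z'$ are at distance at least $\eta r$, then $\sigma(B(z,r)\cap B(z',r))\le\delta/N$.*

*Proof.* A point of the intersection has $|\langle x,z\pm z'\rangle|\ge2\cos r$ for one of the signs. Also $\|z\pm z'\|\le2\cos(\eta r/2)$. Thus the intersection is covered by two balls of radius $r'$, where $\cos r'=\cos r/\cos(\eta r/2)$. We have

$$\sin^2r'/\sin^2r=1-\cot^2r\,\tan^2(\eta r/2)\le1-\tfrac14\eta^2\cos^2r.$$

Apply (4) and (5). ∎

Let $\|P_k\|_0$ be the operator norm on symmetric functions of mean zero.

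**Lemma 8.** *Let $1\le k\le N\le e^{2d}$, with $d$ large. There is an absolute $\gamma\in(0,1/2)$ such that:*

1. *$\|P_k\|_0\le\min\{1-c,\ C(\log N)/d\}$.*
2. *If $\sigma(E)\le1/2$, then $\langle1_E,P_k1_E\rangle\le\sigma(E)\big((2\sigma(E))^\gamma+e^{-d}\big)$.*

*Proof.* Let $x$ be uniform, and let $y$ be uniform in the half of $B_k(x)$ where $\rho=\langle x,y\rangle>0$. Then $\rho$ is independent of $x$. By (4), there is an absolute $\rho_0<1$ with $\Pr(\rho>\rho_0)\le e^{-d}$. The subgaussian tail of a coordinate gives $\mathbb E\rho^2\le C(\log N)/d$.

By the Funk–Hecke and Laplace formulas, the eigenvalue on harmonics of even degree $j\ge2$ is $\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\xi)^j$, with an independent $\xi$ as in Lemma 6. Its modulus is at most $\mathbb E\rho^2+1/(d-1)$. This proves 1.

The rearrangement inequality of Baernstein and Taylor [1976] states that, for a bounded nondecreasing kernel $\kappa$,$$\iint1_E(x)1_E(y)\kappa(\langle x,y\rangle)\,d\sigma\,d\sigma$$

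is maximized, for given $\sigma(E)$, by a one-sided cap $\{\langle z,\cdot\rangle\ge s\}$. Write $g(s)=\sigma(E)$ for its measure, so $s\ge0$.

The event $\rho>\rho_0$ contributes at most $g(s)e^{-d}$. Given $\rho\le\rho_0$, the direction of $x+y$ is uniform. If both points lie in the cap, this direction has inner product at least $(1+\gamma)s$ with $z$, where $1+\gamma=\sqrt{2/(1+\rho_0)}$. Since $g$ is log-concave and $g(0)=1/2$, we get $g((1+\gamma)s)\le g(s)(2g(s))^\gamma$. ∎

### A.4 Typical caps are nearly centered

**Lemma 9.** *Let $D$ be the cap of a uniform point $y$ with respect to $m$ independent uniform points, where $N/2\le m\le N$. Then*

$$\mathbb E\,\sigma(B_{\sqrt d}(y)\setminus D)\le\delta/N\quad\text{in (P) and (S)},\qquad
\mathbb E\,\sigma(D\setminus B_{d^2}(y))\le\delta/N\quad\text{in (S)}.$$

*Proof.* Let $z$ and $r$ be the center and radius of $D$. List the support points in random order, multiplied by the signs of their coefficients, as

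$$w_l=z\cos r+p_l\sin r,\qquad l=1,\dots,d,$$

where the $p_l$ are unit vectors in $z^\perp$. By Lemma 3, the density of $(w_1,\dots,w_d,y)$ is proportional to $1\{y\in\operatorname{cone}(w)\}(1-V(r))^{m-d}$.

The spherical Blaschke–Petkantschin formula [Miles, 1971] states that, in the coordinates $(z,r,p)$, the measure $\sigma^{\otimes d}$ has density $g(r)\Delta(p)$ with respect to the uniform measures. Here $\Delta(p)$ is the volume of the simplex with vertices $p_l$, and $g$ depends only on $r$ and $d$.

Write $y=\bar w/\|\bar w\|$, where $\bar w=\sum_l\alpha_lw_l$ and $\alpha$ lies in the standard simplex. Put $\bar p=\sum_l\alpha_lp_l$. The Jacobian of $\alpha\mapsto y$ is $\Delta(p)\|\bar w\|^{-d}$ times a function of $r$. Hence, given $(z,r)$, the pair $(p,\alpha)$ has density proportional to

$$\Delta(p)^2\big(\cos^2r+\|\bar p\|^2\sin^2r\big)^{-d/2}.$$

The second factor decreases in $\|\bar p\|$, so removing it can only increase the upper tails of $\|\bar p\|$. After its removal, $\alpha$ is uniform and independent of $p$.

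Up to a constant, $\Delta(p)$ is the absolute determinant of the $d$ vectors $(1,\sqrt{d-1}\,p_l)$. For independent uniform $p_l$, these vectors are isotropic and have squared length $d$. The squared determinant thus has mean $d!$ and is at most $d^d$. So the weight $\Delta^2$ increases probabilities by at most $d^d/d!\le e^d$.

For independent uniform $p_l$, every unit projection of $\bar p$ is subgaussian with variance proxy $\|\alpha\|_2^2/(d-1)$. A $1/2$-net gives

$$\Pr(\|\bar p\|>6\|\alpha\|_2)\le5^{d-1}e^{-9(d-1)/2},$$

which is exponentially small even after multiplication by $e^d$. Write $\alpha_l=E_l/\sum_jE_j$ with independent standard exponentials. With probability $1-\delta$, we have $\sum E_l\ge d/2$ and $\sum E_l^2\le3d$, since all moments are finite. Then $\|\alpha\|_2^2\le12/d$.

Therefore, with probability $1-\delta$, the distance $\phi$ from $y$ to $z$ satisfies

$$\phi\le\tan\phi=\|\bar p\|\tan r\le21\tan r/\sqrt d.$$

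By Lemma 4, also $d/2\le N\sigma(D)\le4d$ with probability $1-\delta$. By (5), Lemma 6 applies with $H,s=O(1)$ and $\Lambda\ge\sqrt d/2$. On these events it bounds both set differences by $Cde^{-c\log^2d}/N$. The exceptional event contributes at most $\delta/N$, by Cauchy–Schwarz and Lemma 4. ∎

### A.5 Counting sources

Call $j$ a *local source* if it receives no edge from a point of $B_{d^2}(x_j)$. Let $Z'\ge Z$ be the number of local sources.

**Proposition 10.** *In regime (S), $\mathbb EZ'=(1+o(1))\lambda$. If also $N\ge e^d/d$, then for each fixed $b\ge1$, any $b$ given vertices are all sources with probability $(1+o(1))e^{-bd}$.*

*Proof.* Put $m=N-b$ and call $x_{m+1},\dots,x_N$ the *test points*. For $i\le m$, let $D_i$ be the cap of $x_i$ computed without the test points.

Set $r=r_{d^2}$ and $\eta=e^{-b-2}$. Let $\Omega$ and $\Omega'$ be the unions of the balls of radius $r$ and $\eta r$ about the test points. An index $i\le m$ is *near* if $x_i\in\Omega$. It is a *hit* if $D_i$ contains a test point. Let $\mathcal E$ be the event that there is no near hit. For $b=1$, Lemma 3 shows that $\mathcal E$ says exactly that $N$ is a local source.

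*Step 1: a regularity event.* Let $\Gamma$ be the event that:

- the test points are pairwise at distance at least $\eta r$;
- no $x_i$ and no center of a $D_i$, for $i\le m$, lies in $\Omega'$;
- at most $2bd^2$ indices are near;
- $\sigma(D_i)\le d^2/N$ whenever $i$ is near or a hit.

The test points are independent of the $x_i$ and $D_i$ with $i\le m$. By (4), the first two conditions fail with probability $O(NV(\eta r))=O(d^2(\pi\eta/2)^{d-1})$. The third fails with probability at most $e^{-cd^2}$. By Lemma 4 and Cauchy–Schwarz, the fourth fails with probability at most

$$2bN\,\mathbb E\big[\sigma(D_1)1\{\sigma(D_1)>d^2/N\}\big]\le e^{-cd^2}.$$

Hence $\Pr(\Gamma^c)=o(e^{-bd})$.

*Step 2: an exploration.* Reveal the test points. In round $i=1,\dots,m$, reveal whether $i$ is near. If so, *open* $i$: reveal $x_i$ and the labels and positions of its support, and hence $D_i$. We also use a variant in which index 1 is always opened.

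Let $W$ be the union of the caps opened before round $i$. By Lemma 3, the history constrains each unrevealed point separately. These points are therefore conditionally independent. An unrevealed $x_j$ is uniform outside $W$ if $j\ge i$, and uniform outside $W\cup\Omega$ if $j<i$.

Call a history *regular* if the test points are $\eta r$-separated, at most $2bd^2+1$ caps are open, each has measure at most $d^2/N$, and their centers and all revealed non-test points lie outside $\Omega'$. On $\Gamma$ all histories are regular. In the variant, this holds on $\Gamma\cap\{1\text{ is a hit}\}$.

A regular history has $d^{O(1)}$ revealed points. Moreover, using Lemma 7,

$$\sigma(W\cup\Omega)\le d^{O(1)}/N,\qquad\sigma(W\cap\Omega)\le\delta/N. \tag{6}$$

*Step 3: one round.* Given a regular history in which $x_i$ is unrevealed, we claim that

$$\Big|\Pr(i\text{ is a near hit})-\frac{bd}N\Big|\le\frac\delta N,\qquad
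\Pr(i\text{ is near and its support meets }\Omega)\le\frac\delta N. \tag{7}$$

By (6), we may replace $x_i$ by an independent uniform point $y$, at a cost of $\delta/N$. Draw fresh uniform points $\tilde x_j$, for $j\le m$ and $j\ne i$. Let $\tilde S$ and $\tilde D$ be the support and cap of $y$ with respect to them, and let $\tilde D^{-j}$ be the cap with $\tilde x_j$ removed.

For fixed $z\notin\Omega'$, rotation invariance and Lemmas 7 and 9 give

$$\Pr(y\in\Omega,\ z\in\tilde D)\le\sigma(\Omega\cap B(z,r))+\mathbb E\,\sigma(\tilde D\setminus B(y,r))\le\delta/N. \tag{8}$$

The same holds for $\tilde D^{-j}$.

Couple the two dictionaries as follows. For unrevealed $j$, put $x_j=\tilde x_j$ if that position is allowed by the history. Otherwise redraw $x_j$ from its conditional law, whose density is at most 2. By Lemma 3, the true cap equals $\tilde D$ and the true support avoids $\Omega$, unless one of four events occurs. We bound each of them jointly with $y\in\Omega$.

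- *$\tilde S$ contains a revealed label.* By exchangeability, the probability is at most $\sigma(\Omega)d^{O(1)}/N$.
- *Some $j\in\tilde S$ has $\tilde x_j\in W\cup\Omega$.* Here $j\in\tilde S$ is equivalent to $\tilde x_j\in\tilde D^{-j}$. Integrating (8) gives the bound $m[\sigma(W\cup\Omega)\delta/N+\sigma(\Omega')\sigma(\Omega)]$.
- *A revealed non-test point lies in $\tilde D$.* By (8), the probability is at most $d^{O(1)}\delta/N$.
- *A redrawn point with $j\notin\tilde S$ lies in $\tilde D$.* In this case $\tilde D=\tilde D^{-j}$, and the latter is independent of $\tilde x_j$ and of the redraw. The probability is at most $m\,\sigma(W\cup\Omega)\,\sigma(\Omega)\cdot2d/(m-1)$.

All four bounds are at most $\delta/N$.

Each test point lies in $\tilde D$ with probability exactly $d/m$, by Lemma 4. Requiring also that $y$ be within distance $r$ of it costs $\delta/N$, by Lemma 9. For different test points, the resulting events overlap in probability at most $\delta/N$, by Lemma 7. This proves (7).

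*Step 4: all rounds.* Along regular histories, (7) applies in all but $d^{O(1)}$ rounds. Iterating conditional probabilities gives, in either version of the exploration,

$$\Pr(\mathcal E,\ \text{all histories regular}\mid\text{test points, round }1)
\le\Big(1-\frac{bd-\delta}N\Big)^{m-d^{O(1)}}=(1+o(1))e^{-bd}. \tag{9}$$

For a lower bound, use the basic exploration and stop it if the history becomes irregular. Say that a round *fails* if either event in (7) occurs. Before the first failure, all revealed points with later indices lie outside $\Omega$, so their rounds cannot fail. Every round thus fails with conditional probability at most $(bd+\delta)/N$, and

$$\Pr(\mathcal E\cup\Gamma^c)\ge\big(1-(bd+\delta)/N\big)^m.$$

Together with Step 1 and (9), this gives $\Pr(\mathcal E)=(1+o(1))e^{-bd}$. The case $b=1$ is the first assertion.

*Step 5: the remaining edges.* By Lemma 3, the test points are all sources exactly when there is no hit and no test point's cap, computed from $x_1,\dots,x_m$, contains another test point.

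By Lemma 9, index 1 is a hit without being near with probability at most $\delta/N$. Apply (9) to the variant, and sum over the $m$ indices by symmetry. The probability of $\mathcal E\cap\Gamma$ together with such a hit is at most $\delta e^{-bd}$.

The caps of the test points have radius at most $r$, except with probability $e^{-cd^2}$. Such a cap can contain another test point only if the two are within distance $2r$. For $N\ge e^d/d$, the bound $V(r)\ge\sin^{d-1}r/(2d)$ gives $r\le\pi/6$. So two test points are that close with probability at most $b^2V(\pi/3)=o(1)$. Since (9) is conditional on the test points, this contributes $o(e^{-bd})$. ∎

### A.6 Every vertex reaches almost everything

We use the following *greedy scan* here and in A.7. Fix $k$ and $\theta\in(0,1)$. For an index set $T$, put

$$W_T=\bigcup_{j\in T}B_k(x_j),\qquad\Phi_T=\{x:P_k1_{W_T}(x)\ge\theta\}.$$

Start with $T=\emptyset$, scan a given index set, and add $i$ to $T$ whenever $x_i\notin\Phi_T$. Since $\Phi_T$ grows with $T$, every rejected point lies in the final $\Phi_T$.

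The set $\Phi_T$ depends only on the points indexed by $T$. Hence the probability that some $T$ of size $t$ has $\sigma(\Phi_T)\le\rho_t$ and at least $Jt$ other sample points in $\Phi_T$ is at most

$$\Big(\frac{eN}t\Big)^t\Big(\frac{eN\rho_t}{Jt}\Big)^{Jt}. \tag{10}$$

For the rest of this subsection, assume regime (S) and $N\le e^{2d}$. Every reachable set then has $\log N<2a$. By Lemma 4 and a union bound, w.h.p.

$$4\sqrt d\le N\sigma(C_i)\le d^2\qquad\text{for all }i. \tag{11}$$

The failure probability in Lemma 9 is too large for a union bound over all vertices. We first show that no reachable set consists mostly of points with badly centered caps. Put $\kappa=d^{-4}$, and call $i$ *crowded* if $B_\kappa(x_i)$ contains another sample point.

**Lemma 11.** *W.h.p., for every root, at most half of $A$ is crowded.*

*Proof.* Given $x_i$ and its support, the other points are independent and uniform outside $C_i$. The function $P_\kappa1_{C_i}$ takes values in $[0,1]$ and has integral $\sigma(C_i)$. By (11) and a Chernoff bound, w.h.p. its sum over the sample is at most $d^3$, for every $i$. Equivalently,

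$$\sum_j\sigma(C_i\cap B_\kappa(x_j))\le\frac1{dN}\qquad\text{for all }i. \tag{12}$$

Fix a root and color it red. Color the other indices red or blue by fair coins, and let $F$ be the union of the balls $B_\kappa(x_j)$ over red $j$. Let $Y$ be the set of reachable blue points.

Each crowded non-root point of $A$ belongs to $Y\cap F$ with probability at least $1/4$ over the coloring. So, if more than half of $A$ is crowded, then $|Y\cap F|\ge a/20$ with probability at least $1/8$ over the coloring.

Now condition on the coloring and the red points, and apply Lemma 5(3) with $\theta=\log d$. Outside an event of probability $eN^{-5/2}$, (12) implies

$$|Y\cap F|\log d\le Nd\,\sigma(U\cap F)+3\log N\le7a.$$

For large $d$, this contradicts $|Y\cap F|\ge a/20$. Thus the probability that (12) holds and this root violates the lemma is at most $8eN^{-5/2}$. Sum over the roots. ∎

**Lemma 12.** *For any sequence $\delta=d^{-\omega(1)}$, w.h.p. no root has $a\le\delta N$.*

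*Proof.* Assume (11), and let $i$ be uncrowded. Let $r$ be the radius of $C_i$, and let $\phi$ be the distance from its center to $x_i$. By (2), $\cos\phi\ge\cos r/\cos r_\kappa$. Lemma 6(1), with $H=1$, gives

$$\phi\le C\sqrt{\log d}\,\tan r/\sqrt d.$$

By Lemma 6(2), again with $H=1$, there is an absolute $C_0$ such that, for $k=d^{C_0}$,

$$\sigma(C_i\cap B_k(x_i))\ge\sigma(C_i)/2\ge2\sqrt d/N. \tag{13}$$

Use the greedy scan with this $k$ and with $\theta=\sqrt d/k$. Let $1\le|T|=t\le\delta N$ and $v=tk/N$, so that $\sigma(W_T)\le v$. Choose $\Phi'\subseteq\Phi_T$ of measure $\min\{\sigma(\Phi_T),v\}$. Apply Lemma 8(2) to $\Phi'\cup W_T$, using $e^{-d}\le v^\gamma$. This gives

$$\theta\,\sigma(\Phi')\le\langle1_{\Phi'},P_k1_{W_T}\rangle\le6v^{1+\gamma}.$$

Because $t/N\le\delta$, it follows that $\sigma(\Phi')\le\rho_t:=(t/N)^{1+\gamma/2}<v$. Hence $\sigma(\Phi_T)\le\rho_t$.

With $J=\lceil4/\gamma\rceil$, the bound (10) is at most $(et/N)^t$, and its sum over $t\le\delta N$ tends to zero. So w.h.p. every scan of at most $\delta N$ indices keeps at least a fraction $1/(J+1)$ of them.

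Suppose some root has $a\le\delta N$, and scan the uncrowded part of $A$. By Lemma 11, at least $a/(2J+2)$ indices are kept. By (13), each kept index supplies a subset of $C_i\cap B_k(x_i)$ of measure at least $\sqrt d/N$ that avoids all earlier kept balls. These subsets are disjoint, so $Nu\ge a\sqrt d/(2J+2)$. But (3) gives $Nu\le12a$, a contradiction. ∎

**Proposition 13.** *W.h.p., every root has $q\le\delta$ and $N-a\le\delta N$.*

*Proof.* Let $k=\sqrt d$ and $f=\sum_i1_{B_k(x_i)}$. Then $\int f\,d\sigma=k$, and each value of $f$ has law $\mathrm{Bin}(N,k/N)$. Hence $\mathbb E\int(|f-k|-k^{2/3})_+\,d\sigma\le\delta$. The integrals of $f-k$ over $U$ and $Q$ are opposite, so w.h.p., for all roots,

$$\int_Qf\,d\sigma\ge kq-k^{2/3}\min\{u,q\}-\delta.$$

We next bound this integral from above. The indices in $A$ contribute at most $\sum_{i\le N}\sigma(B_k(x_i)\setminus C_i)$. By Lemma 9, this is at most $\delta$ w.h.p.

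The other indices contribute $(k/N)\sum_{j\notin A}P_k1_Q(x_j)$. By Lemma 5(1), these summands are conditionally independent, lie in $[0,1]$, and have mean $\langle1_Q,P_k1_Q\rangle/q$. By Hoeffding's inequality and (3), w.h.p. their sum is at most $N\langle1_Q,P_k1_Q\rangle+6\sqrt{N\log N}$, for all roots.

Combining the two bounds with Lemma 8(1),

$$c\,uq\le q-\langle1_Q,P_k1_Q\rangle\le k^{-1/3}\min\{u,q\}+\delta.$$

So $\min\{u,q\}\le\delta$. By (3), the case $u\le\delta$ would give $a\le\delta N$, which Lemma 12 excludes. Hence $q\le\delta$, and (3) gives $N-a\le\delta N$. ∎

Minimal closed sets are disjoint, and each is the reachable set of any of its vertices. Thus w.h.p. there is just one, $A_0$. It is strongly connected, is reachable from every vertex, and has at least $(1-\delta)N$ vertices.

**Proposition 14.** *If $\lambda$ is bounded, then w.h.p. every vertex outside $A_0$ is a local source.*

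*Proof.* Take vertex 1 as the root. By exchangeability, w.h.p. $A=A_0$. Also w.h.p. $q\le\delta$, $N-a\le dNq$ and $Z'\le d$, by Proposition 13, Lemma 5(2) and Proposition 10.

Call $j\notin A$ *paired* if $B_{d^2}(x_j)$ contains another point with index outside $A$. Condition on $A$ and its points, satisfying the first two bounds. By Lemmas 5(1) and 8(2), a given $j\notin A$ is paired with probability at most

$$(N-a)\,\frac{d^2}N\,\frac{\langle1_Q,P_{d^2}1_Q\rangle}{q^2}\le d^3\big((2q)^\gamma+e^{-d}\big)\le\delta.$$

So w.h.p. at most $(N-a)/(4d)$ vertices are paired. Since $A$ is closed, every unpaired vertex outside $A$ is a local source. Therefore $N-a\le2Z'\le2d$. The number of paired vertices is then at most $1/2$, so it is zero. ∎

### A.7 The remaining regimes

**Proposition 15.** *In regime (P), $G_{N,d}$ is strongly connected w.h.p.*

*Proof.* Let $k=\sqrt d$. Let $\mathcal H$ be the undirected graph that joins $i$ and $j$ when $x_j\in B_k(x_i)$. By Lemmas 3 and 9, the expected number of such ordered pairs without the edge $i\to j$ is at most $N\delta=o(1)$. It thus suffices to prove that $\mathcal H$ is connected w.h.p.

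Use the greedy scan with $\theta=0.9$. If $\sigma(W_T)\le0.8$, Chebyshev's inequality and Lemma 8(1) give

$$\sigma(\Phi_T)\le100\|P_k\|_0^2\,\sigma(W_T)\le\rho_t:=C\Big(\frac{\log d}d\Big)^2\frac{tk}N.$$

With $J=\lceil\beta\rceil+1$, the bound (10) is at most $(eNd^{-J})^t$, whose sum over $t\ge1$ tends to zero. Each kept index adds at least $0.1k/N$ to $\sigma(W_T)$. So w.h.p. every index set $I$ satisfies

$$\sigma(W_I)\ge\min\{0.8,\ ck|I|/N\}.$$

This inequality depends only on the points of $I$. If $I$ is a component of $\mathcal H$, all other points avoid $W_I$. Hence the probability of a component that has at most $N/2$ vertices and satisfies the inequality is at most

$$2^N(0.2)^{N/2}+\sum_{t\ge1}N^te^{-ckt/2}=o(1).\qquad∎$$

**Proposition 16.** *In regime (L), $G_{N,d}$ is strongly connected w.h.p.*

*Proof.* The symmetric convex hull of $m\ge d$ unit vectors has volume at most $(C\log(em/d)/d)^{d/2}$ times that of the unit ball [Carl and Pajor, 1988]. The part of the sphere inside a symmetric convex body has measure at most the body's volume divided by that of the unit ball. So, for $\tau=c\sqrt{d/\log(eN/d)}$, we have $\Pr(\|c_i\|_1<\tau)\le2^{-d}$. Soltanolkotabi and Candès [2012] use a volume argument of this kind for their outlier test.

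Call an index set $I$ with $|I|>d$ *good* if its pairwise inner products are at most $d^{-1/3}$ in absolute value and all BP values computed within $I$ are at least $\tau$. Removing points increases BP values, so w.h.p. every such $I$ is good.

Take $s=\lfloor d^{1/3}\rfloor$ indices from a good $I$. Let $X_s$ have their points as columns, and let $M$ have their dual vectors, computed within $I$, as columns. The matrix $X_s^\top M$ has diagonal entries at least $\tau$ and other entries in $[-1,1]$. Its least singular value is at least $\tau-s\ge\tau/2$. Since $\|X_s\|^2\le2$, we obtain $M^\top M\succeq(\tau^2/8)\mathrm{Id}$.

Let $g$ be a standard Gaussian vector. By Anderson's inequality, increasing the covariance of a centered Gaussian decreases its mass on a symmetric convex set. The measure left uncovered by the caps of $I$ is therefore at most

$$\Pr(\|M^\top g\|_\infty\le\|g\|_2)\le e^{-d/2}+\Pr\big(|g_1|\le6\sqrt d/\tau\big)^s\le e^{-d^{1/4}}.$$

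The last step uses $\sqrt d/\tau=o(\sqrt{\log d})$. By Lemma 3, a proper good closed set exists with probability at most $\sum_{t\ge1}\binom Nte^{-td^{1/4}}=o(1)$. ∎

**Proposition 17.** *In regime (F), $Z\ge c(d)N$ w.h.p.*

*Proof.* Let $Y_0$ be the vertex set of the planar tiling by regular octagons and squares of side 1, with the origin at the center of an octagon. Put $Y=Y_0\times\mathbb Z^{d-3}\subset\mathbb R^{d-1}$.

Points of $Y$ are at least 1 apart and have norm greater than $1.3$. At each point, the directions to its neighbors at distance 1 positively span $\mathbb R^{d-1}$, and only finitely many such systems of directions occur. Choose $R$ so that every ball of radius $R-1$ contains at least two points of $Y$.

Let $h=N^{-1/(d-1)}$ and fix a small $\varepsilon>0$. Consider a ball of radius $(2R+4)h$ in normal coordinates scaled by $1/h$. These coordinates distort distances by a factor $1+o(1)$. Call the ball *patterned* if its sample points consist of exactly:

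- one point $x$ within $\varepsilon$ of the origin;
- one point within $\varepsilon$ of each element of $Y$ of norm at most $2R+3$.

There are at least $cN$ disjoint such balls, and each is patterned with probability bounded below, with constants depending on $d$ and $\varepsilon$. Moving one sample point changes the number of patterned balls by at most 2. By the bounded differences inequality, w.h.p. linearly many are patterned.

We show that $x$ is a source. Otherwise, by Lemma 3, $x$ lies in the cap $D$ of some point $y$, computed without $x$. If $D$ had radius at least $Rh$, it would contain a ball of radius $Rh$ containing $x$. It would then contain two pattern points other than $x$, whereas $y$ is its only sample point other than $x$. So $y$ is within $2Rh$ of $x$. In particular, $y$ is a pattern point whose unit neighbors are all present.

Write the dual vector as $\nu=\langle\nu,y\rangle(y+\zeta)$, with $\zeta\perp y$. Put $\theta_0=(1-3\varepsilon)h$. Each of these neighbors has the form $y'=y\cos\theta+w\sin\theta$, where $w\perp y$ is a unit vector and $\theta_0\le\theta\le\theta_0+6\varepsilon h$. From $\langle\nu,y'\rangle\le1$ and (2),

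$$\langle\zeta,w\rangle\le(\cos\theta_0-\cos\theta)/\sin\theta\le6\varepsilon h.$$

For small $\varepsilon$, positive spanning gives $\max_w\langle\zeta,w\rangle\ge c\|\zeta\|$. So the center of $D$ is within $O(\varepsilon h)$ of $y$. Since $y'\notin D$, the radius of $D$ is at most $(1+O(\varepsilon))h$. But $x$ is at distance at least $1.2h$ from $y$, so $x\notin D$, a contradiction. ∎

### A.8 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* In regimes (L) and (P), $\lambda\to0$, and Propositions 15 and 16 give all assertions. Proposition 17 covers (F). In regime (S), assertion 3 follows from Proposition 13. For the rest, pass to a subsequence on which $\lambda\to\lambda_0\in[0,\infty]$.

If $\lambda_0>0$, Proposition 10 shows that the $b$-th factorial moment of $Z$ is $(1+o(1))\lambda^b$ for every fixed $b$. For $\lambda_0=\infty$, Chebyshev's inequality gives $Z/\lambda\to1$. For $0<\lambda_0<\infty$, the method of moments gives the Poisson limit, and $\mathbb E(Z'-Z)\to0$. If $\lambda_0=0$, then $\mathbb EZ'\to0$.

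So, for finite $\lambda_0$, w.h.p. every local source is a source. By Proposition 14, $A_0$ is then exactly the set of non-sources. On this event, strong connectivity is equivalent to $Z=0$. ∎

*Proof of Theorem 2.* Under subspace preservation, the inliers of subspace $\ell$ form a closed set, and their graph equals the one computed from that subspace alone. The latter graphs are independent copies of $G_{N_\ell,d_\ell}$. A state is recurrent exactly when it lies in a minimal closed set.

By Theorem 1, for bounded $\mu$ the flagged inliers are w.h.p. exactly the sources of these graphs, and their number is asymptotically $\mathrm{Poisson}(\mu)$. If $\mu\to\infty$, then w.h.p. some inlier is flagged.

Inliers cannot reach outliers. A recurrent outlier therefore belongs to a closed set consisting only of outliers. Fix one inlier $x$ and delete all the other inliers. The representations in this closed set remain optimal, so the set remains closed and cannot reach $x$.

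By rotation invariance, the graph on the outliers and $x$ has the law of $G_{N_0+1,n}$. By Theorem 1(3) and exchangeability, w.h.p. $x$ is reachable from every vertex. So w.h.p. every outlier is transient. All three assertions follow. ∎

*Sufficiency of (1).* We follow the argument of Soltanolkotabi and Candès [2012]. By Lemma 4, w.h.p. all caps within subspace $\ell$ have measure at most $N_\ell^{-1/4}$. By (5), the dual vectors computed within that subspace then satisfy

$$\|\nu_i\|^{-2}\ge c\min\{1,(\log N_\ell)/d_\ell\}.$$

Any data point $x$ from outside that subspace is uniform on the sphere of $\mathbb R^n$ and independent of $\nu_i$. Hence

$$\Pr\big(|\langle\nu_i,x\rangle|\ge1\mid\nu_i\big)\le2\exp\big(-n/(2\|\nu_i\|^2)\big).$$

Under (1), a union bound shows that w.h.p. $|\langle\nu_i,x\rangle|<1$ for all such pairs. Each $\nu_i$ is then dual optimal for the full dictionary, and complementary slackness gives subspace preservation. ∎
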